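\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lift}{\texttt{Lift}}
\newcommand{\Entry}{\texttt{Entry}}
\newcommand{\Column}{\texttt{Column}}

\begin{document}

\title{Linear Convergence with Linear Memory\\ for Convex Optimization in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
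Fu and Shi proved that a variant of Nesterov's method converges at any prescribed polynomial rate on strongly convex functions, and asked what is possible without strong convexity. Cutting-plane methods converge linearly on all convex functions on $\R^d$, but they store a $d\times d$ matrix. We show that linear convergence, at a dimension-dependent rate, needs only as many bits as a constant number of vectors. The oracle returns exact function values and subgradients, and repeats its answer when a query is repeated. For $0<\eps\le 1/d$ and each integer $1\le p\le\sqrt d$, we give a deterministic algorithm that minimizes a convex function with $|f|\le1$ on the unit ball to accuracy $\eps$, using $d^{O(p)}\log(1/\eps)$ queries and $O((d/p)^2\log(1/\eps))$ bits. In particular, the optimal memory $O(d\log(1/\eps))$ suffices for $d^{O(\sqrt d)}\log(1/\eps)$ queries. The best earlier high-accuracy bound known to us at this memory is $(C\log(1/\eps))^d$, due to Blanchard, Zhang and Jaillet. A parameter-free version converges linearly on every finite convex function on $\R^d$ that has a minimizer. The algorithm is a method of centers whose preconditioner is recomputed from the oracle whenever it is needed.
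\end{abstract}

\section{Introduction}
\label{sec: intro}

Gradient methods are the standard way to solve the convex problem
\[
\min_{x\in\R^d} f(x),
\]
in large part because they store so little. Gradient descent keeps one vector. The accelerated gradient method (\texttt{NAG}) of \citet{nesterov1983} keeps two,
\[
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),
\]
and attains the rate $O(1/k^2)$ on smooth convex functions. \citet{fushi2025} chose $\beta_k=(k-1)^\alpha/(k^\alpha+rk^{\alpha-1})$ with $r>2\alpha$ and obtained the rate $O(1/k^{2\alpha})$, for any $\alpha>0$, when $f$ is also strongly convex.

Their final section turns to functions that are merely convex. It points out that the classical $\Omega(1/k^2)$ lower bound concerns only $k\le d/2$, and suggests that a vanishing quadratic penalty would restore the faster rates. That penalty is centered at the unknown minimizer, so they leave open how far strong convexity can be relaxed.

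Two known facts locate the difficulty. If the coefficients are prescribed in advance, the worst-case error remains $\Omega(1/k^2)$ in every dimension \citep{arjevani2016}. If arbitrary algorithms are allowed, the ellipsoid method converges linearly on every convex function \citep{nemirovsky1983}, but it stores $d$ vectors. The question is therefore one of memory, which must be counted in bits because a single real number can encode a matrix. A vector written to accuracy $\eps\le1/d$ takes $\Theta(d\log(1/\eps))$ bits. With this much memory, the recursive method of \citet{blanchard2023recursive} needs $O((C\log(1/\eps))^d)$ queries. The corresponding rate $\exp(-ck^{1/d})$ is faster than every polynomial but is not linear, and it overtakes $1/k^2$ only after $d^{\Theta(d)}$ queries. This leaves two questions.
\begin{tcolorbox}
\begin{itemize}
\item Can a method with the memory of a constant number of vectors converge linearly on every convex function on $\R^d$?
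\item Can it overtake the $1/k^2$ rate after a number of queries that is subexponential in $d$?
\end{itemize}
\end{tcolorbox}
\noindent We answer both affirmatively, for an exact oracle that supplies values and subgradients.

\subsection{Motivation: a metric that is recomputed instead of stored}

A cutting-plane method spends its memory on the shape of a sublevel set. The oracle already holds this information, and we only need a short description of where to ask for it.

Consider a convex body $M=-M$. Let $u_1$ be a boundary point on the first coordinate axis, with normal $n_1$. In general, let $u_j$ be a boundary point in the span of $e_1,\dots,e_j$ that is orthogonal to $n_1,\dots,n_{j-1}$, and let $n_j$ be its normal, scaled so that $\langle n_j,u_j\rangle=1$. The matrix $(\langle n_i,u_j\rangle)$ is unit triangular with entries in $[-1,1]$. In the basis $u_1,\dots,u_d$, the body is therefore round up to a factor that depends only on $d$.

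This basis need not be stored. Back substitution finds the coordinates of $u_j$ from last to first. Coordinate $i$ requires only $n_1,\dots,n_i$, which can be recovered by repeating queries supported on the first $i$ coordinates. The unfinished vectors on the recursion stack thus occupy disjoint ranges of coordinates, and together they fill one vector.

This recursion has depth $d$. To reduce the depth to $O(p)$, we eliminate up to $\lceil d/p\rceil$ directions at a time, grouping directions in which the widths of $M$ differ by a factor of at most about $\eps^{-1/p}$. Each group is described by about $(d/p)^2$ numbers, and each number needs only a $1/p$ fraction of the full precision. All groups together then fit in $O((d/p)^2\log(1/\eps))$ bits.

\subsection{Overview of contributions}

All results use the oracle of Definition~\ref{defn: model}. It is exact, and it gives the same answer when a query is repeated.
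\begin{itemize}
\item[(\textbf{I})] We round a symmetric convex body, given by a separation oracle and bounds on its inner and outer radii, without storing the rounding matrix (Theorem~\ref{thm: rounding}).

\item[(\textbf{II})] For $0<\eps\le1/d$ and $1\le p\le\sqrt d$, we minimize any convex function with $|f|\le 1$ on the unit ball using $d^{O(p)}\log(1/\eps)$ queries and $O((d/p)^2\log(1/\eps))$ bits (Theorem~\ref{thm: main}). For $p=\lfloor\sqrt d\rfloor$, the memory is optimal up to an absolute constant, and the query count has the optimal dependence on $\eps$. Table~\ref{tab: compare} compares these bounds with earlier ones.

\item[(\textbf{III})] We obtain a parameter-free method with linear memory and eventual error $2^{-k/Q}$, where $Q=d^{O(\sqrt d)}$, for every finite convex function that has a minimizer (Theorem~\ref{thm: anytime}). For $L$-smooth convex functions, given $L$ and $R\ge\|x_0-x^\star\|$, the error is at most $C_\alpha LR^2/k^{2\alpha}$ for all $\alpha>0$ at once, as soon as $k\ge Q^2$ (Corollary~\ref{coro: smooth}).
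\end{itemize}
These are complexity results. The algorithm is not a momentum method, and its constants are far too large for practical use.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Method & Bits & Queries\\
\midrule
Subgradient method & $O(d\ell)$ & $O(1/\eps^2)$\\
Cutting planes \citep{vaidya1996} & $O(d^2\ell)$ & $O(d\ell)$\\
\citet{blanchard2023recursive}, $p^2$ blocks & $O(d^2\ell/p^2)$ & $O\big((Cd\ell/p^2)^{p^2}\big)$\\
\citet{blanchard2023recursive}, $d$ blocks & $O(d\ell)$ & $O\big((C\ell)^d\big)$\\
Theorem~\ref{thm: main} & $O(d^2\ell/p^2)$ & $d^{O(p)}\,\ell$\\
Theorem~\ref{thm: main}, $p=\lfloor\sqrt d\rfloor$ & $O(d\ell)$ & $d^{O(\sqrt d)}\,\ell$\\
\bottomrule
\end{tabular}
\caption{Minimizing a $1$-Lipschitz convex function with $f(0)=0$ on the unit ball, where $\eps\le1/d$ and $\ell=\log(1/\eps)$.}
\label{tab: compare}
\end{table}

\subsection{Related works and organization}

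Under strong convexity, \texttt{NAG} converges linearly without knowing the modulus \citep{li2024}, also at the step size $1/L$ \citep{bao2023}. Without strong convexity, suitable momentum gives $o(1/k^2)$ \citep{attouch2016}, and \citet{yang2026} study the limits of this improvement.

The trade-off between memory and queries was posed by \citet{woodworth2019}. \citet{marsden2022}, \citet{blanchard2023quadratic} and \citet{chen2023} showed that restricting memory forces a number of queries that is superlinear in $d$. For the feasibility problem, in which no function values are available, \citet{blanchard2024} showed that gradient descent is essentially Pareto-optimal among deterministic methods when $\eps\ge e^{-d^{o(1)}}$.

The closest work is that of \citet{blanchard2023recursive}, from which we take the ideas of working with blocks of coordinates and recomputing oracle answers. Their recursion solves an optimization problem at each level, so each level contributes a factor $\log(1/\eps)$. Ours only performs linear algebra at each level, and the blocks are chosen by scale. Their method also solves the feasibility problem, which ours does not.

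Several other ingredients are classical. The outer loop is the method of centers of \citet{huard1967}, with centrality measured by the regions of \citet{macbeath1952}. Exchanges that increase a determinant are used by \citet{lenstra1983}, in the barycentric spanners of \citet{awerbuch2008}, and in the rank-revealing elimination of \citet{schork2020}. We recover high precision from a coarse matrix by iterative refinement \citep{wilkinson1963}.

Section~\ref{sec: prelim} fixes the model and proves two lemmas. Section~\ref{sec: rounding} constructs the implicit metric, and Section~\ref{sec: convergence} derives the convergence results. Section~\ref{sec: conclusion} lists open problems.

\section{Preliminaries}
\label{sec: prelim}

Throughout, $d\ge2$, logarithms have base two, and constants in $O(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. A convex body $M=-M$ is the unit ball of a norm $\|\cdot\|_M$. The class $\mathcal F^0(\R^d)$ consists of the finite convex functions, and $\mathcal F^1_L(\R^d)$ of those with $L$-Lipschitz gradient.

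\begin{defn}[Oracle and Memory]
\label{defn: model}
For $f\in\mathcal F^0(\R^d)$, fix an arbitrary subgradient $f'(y)$ at each point $y$. A \emph{query} is a point $y$ with dyadic coordinates. Until the next query, the algorithm may compare $f(y)$ with dyadic numbers, test whether $f'(y)=0$, and read binary digits of $f'(y)/\|f'(y)\|$. Its \emph{memory} is the largest number of bits it holds at any time, including the query, the output, the recursion stack and all scratch space. Arithmetic time is not counted.
\end{defn}

The first lemma collects two standard ways of finding a point in a set that is not too thin.

\begin{lemma}
\label{lem: search}
Let $H\ge d$ be a power of two. Consider procedures that propose dyadic points $w_0,w_1,\dots$ and receive after each $w_t$ a vector $\tilde a_t$, with $O(\log H)$-bit entries, within distance $1/(8H^2)$ of a unit vector $a_t$. There are two deterministic procedures such that, for any answers,
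\begin{itemize}
\item[(a)] the first makes $O(H^4)$ proposals and uses $O(d\log H)$ bits;
\item[(b)] the second makes $O(d^2\log H)$ proposals, whose coordinates have $O(d^2\log H)$ bits, and uses $O(d^4\log H)$ bits.
\end{itemize}
Both have the following property. Suppose that a set $\mathcal C$ contains a ball $w^\circ+H^{-1}B$ with $\|w^\circ\|\le H$, and that $\langle a_t,w-w_t\rangle\le0$ for all $w\in\mathcal C$ whenever $w_t\notin\mathcal C$. Then some proposal lies in $\mathcal C$.
\end{lemma}

\begin{proof}
Suppose that no proposal lies in $\mathcal C$. Then $\langle a_t,w_t-w^\circ\rangle\ge1/H$ for all $t$.

For (a), take $w_0=0$ and $w_{t+1}=w_t-\tilde a_t/(2H)$. If $\|w_t-w^\circ\|\le H$, then $\langle\tilde a_t,w_t-w^\circ\rangle\ge3/(4H)$. Since $\|\tilde a_t\|^2\le2$,
\[
\|w_{t+1}-w^\circ\|^2\le\|w_t-w^\circ\|^2-\frac1{4H^2}.
\]
This cannot hold for $4H^4+1$ consecutive steps.

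For (b), we use the finite-precision central-cut ellipsoid method \citep[Theorem 3.2.1 and its proof]{gls1988}. Given $R\ge2$ and $0<v<1$, it takes $n=O(d\log(1/v)+d^2\log R)$ steps and works with $O(d^2)$ numbers of $O(n)$ bits. If each center is answered by a half-space through it that contains a convex set $\mathcal C'\subset RB$, the final ellipsoid contains $\mathcal C'$ and has volume at most $v$.

Take $R=2H$, $v=(4dH)^{-d}$ and $\mathcal C'=w^\circ+(4H)^{-1}B$. A center outside $RB$ is cut in its own direction. Every other center is proposed and then cut with $\tilde a_t$. This cut is valid, since for $w\in\mathcal C'$,
\[
\langle\tilde a_t,w-w_t\rangle\le-\frac1H+\frac1{4H}+\frac{4H}{8H^2}<0.
\]
As $\vol\mathcal C'>v$, we reach a contradiction.
\end{proof}

\begin{defn}[Macbeath Region]
For a convex body $K$ and an interior point $x$, let $M_K(x)=(K-x)\cap(x-K)$.
\end{defn}

The body $M_K(x)$ is symmetric, and it lies in $B$ if $K$ does. It can be enlarged whenever we find a point of $K$ that is far from $x$ in its norm.

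\begin{lemma}
\label{lem: growth}
Let $M=M_K(x)$, $y\in K$ and $t=1/(6d)$. If $x^+\in x+t(y-x)+tM$, then
\[
M_K(x^+)\supset2^{-1/d}M,\qquad \vol M_K(x^+)\ge\frac{\|y-x\|_M}{12d}\,\vol M.
\]
\end{lemma}

\begin{proof}
For $u\in M$ and $|s|\le t$, there is $u'\in M$ such that
\[
x^++(1-3t)u+s(y-x)=(1-2t)(x+u')+(t+s)y+(t-s)x\in K.
\]
Hence $M_K(x^+)$ contains the symmetric set $M'+[-1,1]z$, where $M'=(1-3t)M$ and $z=t(y-x)$. The first claim follows from $(1-3t)^d\ge1/2$.

For the second, assume $z\ne0$. Each chord of $M'$ parallel to $z$ has length at most $2\|z\|/\|z\|_M$, and adding the segment lengthens it by $2\|z\|$. By Fubini's theorem, the sum has volume at least $\|z\|_M\vol M'\ge\frac12\|z\|_M\vol M$.
\end{proof}

\begin{defn}[Normal Oracle]
\label{defn: normal}
A \emph{normal oracle} for a symmetric convex body $M$ is a fixed map that, given $u$, reports whether $u\in M$. If $u\notin M$, it also gives access to the digits of a vector $n=n(u)$ with
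\begin{equation}
\label{eqn: normal}
\langle n,u\rangle=1,\qquad|\langle n,v\rangle|\le\|v\|_M\quad\text{for all }v\in\R^d.
\end{equation}
\end{defn}

\section{Implicit rounding of symmetric convex bodies}
\label{sec: rounding}

In this section, $p$ and $\ell$ are integers, $\eps=2^{-\ell}$, and $M$ is a symmetric convex body with a normal oracle. We assume
\begin{equation}
\label{eqn: standing}
1\le p\le\sqrt d,\qquad \ell\ge10p\log d,\qquad\eps^{10}B\subset M\subset B,
\end{equation}
and set
\[
b=\lceil d/p\rceil,\qquad\eta=2^{-\lceil\ell/p\rceil},\qquad P=23p.
\]
Then $\eps\le\eta\le d^{-10}$, $\eta^p\le\eps$ and $d^{O(p)}\le\eps^{-O(1)}$. A \emph{word} is a fixed-point binary number with $O(\ell)$ bits, and a \emph{short word} is one with $O(\ell/p)$ bits. A coordinate index fits in a short word.

High-precision results are rounded to multiples of $\delta=\eps^{C_1}$, where $C_1$ is an absolute integer. We call a quantity \emph{negligible} if its size is at most $\delta\eps^{-C}$ for an absolute $C$ independent of $C_1$. By \eqref{eqn: standing}, it does not matter which of our norms is used. Finitely many such estimates occur below, and each is compared with a threshold of size at least $\eps^{O(1)}$ that is independent of $C_1$. We fix $C_1$ large enough for all these comparisons.

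\subsection{Construction of the implicit metric}
\label{subsec: construction}

The construction runs in stages, starting from $J_0=\{1,\dots,d\}$ and $\Pi_0=\Id$. Stage $j$ chooses a possibly empty set $I_j\subset J_{j-1}$ with $|I_j|\le b$ and puts $J_j=J_{j-1}\setminus I_j$. It also defines a matrix $X_j\in\R^{I_j\times J_j}$, whose entries are words of absolute value at most $3$. Set
\[
T_j=\begin{pmatrix}-X_j\\ \Id\end{pmatrix}:\R^{J_j}\to\R^{J_{j-1}},\qquad\Pi_j=\Pi_{j-1}T_j:\R^{J_j}\to\R^d.
\]
Thus $\Pi_j$ keeps the coordinates in $J_j$ and fills in the others, and $\|\Pi_j\|_\infty\le(3d)^j$. The construction ends when $J_j=\emptyset$. We describe the stages $j\le P$, and show afterwards that there are no others.

The matrix $X_j$ is never stored. Its column $X_je_c$ is produced on demand by a routine $\Column(j,c)$, defined in (\textbf{III}). Two further routines are built on it.
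\begin{itemize}
\item $\Lift(j,w)$ takes a vector $w\in\R^{J_j}$ of words with at most $b+1$ nonzero entries. For $i=j,j-1,\dots,1$, it multiplies the current vector by $-X_i$, one column at a time. It rounds the product to multiples of $\delta$ and appends it as the coordinates in $I_i$. The output differs from $\Pi_jw$ by at most $P(3d)^P\delta$ in each coordinate, which is negligible.

\item $\Entry(j,w,c)$ is used when $u=\Lift(j-1,w)$ lies outside $M$. It approximates $\langle n(u),\rho_j\Pi_{j-1}e_c\rangle$, where $\rho_j\le1/\eta$ is the scale chosen in (\textbf{I}). For each $a=1,\dots,d$, it recomputes $u$, calls the oracle, and keeps only coordinate $a$ of $n(u)$, to accuracy $\delta$. It then runs $\Lift(j-1,\rho_je_c)$, keeps only coordinate $a$, and adds the product of the two numbers to a running sum. Since $\|n(u)\|\le\eps^{-10}$, the total error is negligible.
\end{itemize}
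All routines are deterministic. A repeated call therefore reaches exactly the same point $u$ and receives the same normal. Stage $j$ has three steps.

\begin{itemize}
\item[(\textbf{I})] \textbf{Choice of scale.} Define
\[
m_j=\max_{c\in J_{j-1}}\|\Pi_{j-1}e_c\|_M,\qquad\text{so that}\quad1\le m_j\le\eps^{-O(1)}.
\]
Starting from $\theta=1$, halve $\theta$ until $\Lift(j-1,\theta e_c)\in M$ for every $c\in J_{j-1}$. This takes $O(\ell)$ halvings. Either $\theta=1$ or the test failed at $2\theta$, so $1/3\le\theta m_j\le2$. Put $\rho_j=\theta/\eta$ and $S_j=\rho_j\Pi_{j-1}$. Then
\begin{equation}
\label{eqn: scale}
\frac1{3\eta}\le\rho_jm_j\le\frac2\eta,\qquad\|S_je_c\|_M\le\frac2\eta\quad(c\in J_{j-1}).
\end{equation}

\item[(\textbf{II})] \textbf{Choice of the block.} We maintain an invertible matrix $G$ with columns indexed by $J_{j-1}$, starting from the identity. Each row is designated either a \emph{unit row} $e_c^\top$ or an \emph{oracle row}, and there are at most $b$ oracle rows.

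The $i$-th row of $G$ is paired with the $i$-th column $v$ of $G^{-1}$. This column has at most $b+1$ nonzero entries, and replacing the row by $z^\top$ multiplies $\det G$ by $\langle z,v\rangle$. Call $v$ \emph{eligible} if it is paired with an oracle row, or if $G$ has fewer than $b$ oracle rows. We repeat the following exchanges until neither applies.
\begin{itemize}
\item[(E1)] If a column $v$ of $G^{-1}$ has an entry with $|v_c|>2$, replace its row by the unit row $e_c^\top$.
\item[(E2)] Otherwise, examine the eligible columns $v$ in turn. Round $v$ to the nearest vector $\bar v$ of multiples of $\eta^2$, form the \emph{probe} $w=\rho_j\bar v/4$, and compute $u=\Lift(j-1,w)$. At the first $v$ with $u\notin M$, use $\Entry$ to find a vector $\bar z$ of multiples of $\eta^2$ with $\|\bar z-S_j^\top n(u)\|_\infty\le\eta^2$. Replace the row paired with $v$ by the oracle row $\bar z^\top$, and keep $\bar v$ with it.
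\end{itemize}
In (E2) we have $\|v\|_\infty\le2$. By \eqref{eqn: scale}, the norm $\|S_jv-4u\|_M$ is at most $2d\eta$ plus a negligible term, and hence at most $1$. Therefore
\begin{equation}
\label{eqn: dichotomy}
u\in M\ \Longrightarrow\ \|S_jv\|_M\le5,\qquad\quad u\notin M\ \Longrightarrow\ \langle\bar z,v\rangle\ge4-1-2d\eta^2\ge2.
\end{equation}
Every exchange thus at least doubles $|\det G|$. By \eqref{eqn: normal} and \eqref{eqn: scale}, oracle rows have entries of absolute value at most $3/\eta$. These entries are short words, and $|\det G|\le(3d/\eta)^b$. The process stops after $O(d\ell)$ exchanges.

Let $J_j$ be the set of indices of the final unit rows, and let $I_j=J_{j-1}\setminus J_j$. Let the rows of $N_j$ be the exact normals $n(u)^\top$ behind the final oracle rows. Listing the oracle rows first and the coordinates in $I_j$ first, write
\[
N_jS_j=\begin{pmatrix}A_j&E_j\end{pmatrix},\qquad
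G=\begin{pmatrix}\bar A_j&\bar E_j\\0&\Id\end{pmatrix},\qquad
G^{-1}=\begin{pmatrix}\bar A_j^{-1}&-\bar X_j\\0&\Id\end{pmatrix},
\]
where $\bar X_j=\bar A_j^{-1}\bar E_j$. The entries of $A_j-\bar A_j$ and $E_j-\bar E_j$ are at most $\eta^2$ in absolute value, and those of $\bar A_j^{-1}$ and $\bar X_j$ are at most $2$. By \eqref{eqn: dichotomy},
\begin{equation}
\label{eqn: W}
\text{every column of}\quad W_j:=S_j\begin{pmatrix}\bar A_j^{-1}\\0\end{pmatrix}\quad\text{lies in }5M.
\end{equation}
The \emph{record} of the stage consists of $I_j$, $\rho_j$, $\bar A_j$ and the vectors $\bar v$ kept with the final oracle rows. Everything else is erased. From the records, $\Entry$ reproduces any entry of $A_j$ or $E_j$ with negligible error. We denote these approximations by $\tilde A_j$ and $\tilde E_j$.

\item[(\textbf{III})] \textbf{Elimination of the block.} We omit the index $j$ in this step. Since
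\[
\|\Id-\bar A^{-1}A\|_\infty\le2d^2\eta^2\le\eta/2,
\]
the matrix $A$ is invertible and $\|A^{-1}\|_\infty\le4d$. The identity
\[
A^{-1}E-\bar X=A^{-1}\big[(E-\bar E)+(\bar A-A)\bar X\big]
\]
bounds the entries of $A^{-1}E$ by $2+12d^2\eta^2\le5/2$ in absolute value.

The routine $\Column(j,c)$ starts from $\xi=0$ and performs $C_1p$ updates
\[
\xi\leftarrow\xi+\bar A^{-1}(\tilde Ee_c-\tilde A\xi),
\]
rounding to multiples of $\delta$ after each one. It requests the entries of $\tilde A$ and $\tilde E$ one at a time. Each update multiplies $\|\xi-A^{-1}Ee_c\|_\infty$ by at most $\eta$ and adds a negligible term. Since $\eta^{C_1p}\le\delta$, the final error is negligible. We \emph{define} $X_je_c$ to be the output. The entries of $X_j$ are then words of absolute value at most $3$, as required, and
\begin{equation}
\label{eqn: residual}
E_j-A_jX_j\quad\text{and}\quad N_j\Pi_j=\rho_j^{-1}(E_j-A_jX_j)\quad\text{are negligible.}
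\end{equation}
\end{itemize}

The definitions are not circular, since $\Column(j,\cdot)$ calls $\Lift$ only with index $j-1$. Errors also do not compound from stage to stage. The map $\Pi_{j-1}$ is defined by the computed matrices $X_i$, so the error bound for $\Lift$ uses only the size of their entries.

\subsection{Controllable cost of the implicit metric}

\begin{theorem}
\label{thm: rounding}
Assume \eqref{eqn: standing}, and let $\Gamma=4d(12d)^{23p}$. The construction above ends after $d^{O(p)}\ell$ oracle calls. Its records and the oracle determine a $d\times d$ matrix $U$ of words such that
\begin{equation}
\label{eqn: rounding}
\Gamma^{-1}\|w\|\le\|Uw\|_M\le\Gamma\|w\|\qquad\text{for all }w\in\R^d.
\end{equation}
Any entry of $U$ can be computed exactly from the records with $d^{O(p)}$ oracle calls. Both the construction and this computation use $O((d/p)^2\ell)$ bits.
\end{theorem}

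\begin{proof}[Proof of Theorem~\ref{thm: rounding}]
The proof has four parts.
\begin{itemize}
\item[(1)] \textbf{Number of stages.} Let $j\le P$ and $J_j\ne\emptyset$. Since the entries of $X_j$ are bounded by $3$,
\begin{equation}
\label{eqn: full}
m_{j+1}\le(1+3b)m_j\le\eta^{-1/2}m_j.
\end{equation}
Suppose in addition that $|I_j|<b$. Then all columns of the final $G^{-1}$ are eligible. For $c\in J_j$, let $v$ be the column paired with $e_c^\top$. We have
\[
\rho_j\Pi_je_c=S_jv+W_j(\bar E_j-\bar A_jX_j)e_c.
\]
By \eqref{eqn: residual}, the entries of
\[
\bar E_j-\bar A_jX_j=(\bar E_j-E_j)+(E_j-A_jX_j)+(A_j-\bar A_j)X_j
\]
are at most $5d\eta^2$ in absolute value. Thus \eqref{eqn: dichotomy} and \eqref{eqn: W} give $\rho_jm_{j+1}\le5+25d^2\eta^2\le6$. By \eqref{eqn: scale},
\begin{equation}
\label{eqn: nonfull}
m_{j+1}\le18\eta\,m_j\le\eta^{1/2}m_j\qquad\text{if }|I_j|<b.
\end{equation}
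At most $p$ stages have $|I_i|=b$, and $m_1\le\eps^{-10}\le\eta^{-10p}$. Whenever $J_j\neq\emptyset$, inequalities \eqref{eqn: full} and \eqref{eqn: nonfull} therefore yield
\[
1\le m_{j+1}\le\eta^{-10p+(j-2p)/2}.
\]
This forces $j\le22p$, so the construction ends within $P$ stages.

\item[(2)] \textbf{Quality of the metric.} The matrix $W=(W_1\ W_2\ \cdots)$ has $d$ columns. By \eqref{eqn: normal} and \eqref{eqn: W}, all entries of $N_iW_j$ are at most $5$ in absolute value. On the diagonal,
\[
\|N_jW_j-\Id\|_\infty=\|(A_j-\bar A_j)\bar A_j^{-1}\|_\infty\le2d^2\eta^2\le\tfrac12.
\]
For $i<j$, the block
\[
N_iW_j=\rho_j(N_i\Pi_i)T_{i+1}\cdots T_{j-1}\begin{pmatrix}\bar A_j^{-1}\\0\end{pmatrix}
\]
is negligible by \eqref{eqn: residual}.

Suppose that $Ww\in M$. Split $w$ into the corresponding blocks $w_i$, and put $\omega_i=\max_{k\le i}\|w_k\|_\infty$ and $\omega_0=0$. From $\|N_iWw\|_\infty\le1$ we obtain
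\[
\tfrac12\|w_i\|_\infty\le1+5d\,\omega_{i-1}+\nu\|w\|_\infty,
\]
where $\nu$ is negligible. By induction, $\omega_i\le(12d)^i(1+\nu\|w\|_\infty)$. Since $\nu(12d)^P\le1/2$, it follows that $\|w\|_\infty\le2(12d)^P$. By homogeneity and \eqref{eqn: W},
\[
\frac{\|w\|}{2\sqrt d\,(12d)^P}\le\|Ww\|_M\le5\sqrt d\,\|w\|\qquad\text{for all }w.
\]
To define $U$, round the columns of $\rho_j\bar A_j^{-1}$ to multiples of $\delta$, extend them by zero to $J_{j-1}$, and apply $\Lift(j-1,\cdot)$. Then $U-W$ is negligible, and \eqref{eqn: rounding} follows.

\item[(3)] \textbf{Oracle calls.} Let $q_j$ be the largest number of oracle calls made by $\Lift(j,\cdot)$, so that $q_0=0$. This routine calls $\Column$ at most $Pd$ times. Each of those calls runs $\Entry$ at most $C_1pb(b+1)$ times. Each run of $\Entry$ makes $d$ oracle calls and $2d$ calls to $\Lift$ with index below $j$. Hence
\[
1+q_j\le d^{O(1)}\Big(1+\max_{i<j}q_i\Big),\qquad\text{so}\qquad q_j\le d^{O(p)}.
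\]
This bounds the cost of an entry of $U$, and it does not depend on $\ell$. Steps (\textbf{I}) and (\textbf{II}) make $d^{O(1)}\ell$ outermost calls to the routines and the oracle. The whole construction therefore costs $d^{O(p)}\ell$ oracle calls.

\item[(4)] \textbf{Memory.} Each record consists of $O(b^2)$ short words and one word, so all records take $O(b^2\ell)$ bits. The stage under construction also holds $G$ and its vectors $\bar v$. These take $O(bd)$ short words, which is again $O(b^2\ell)$ bits.

No inverse is stored. An entry of $G^{-1}$ or $\bar A_j^{-1}$ is a ratio of determinants of order at most $b$ with short-word entries. The Leibniz formula evaluates these exactly in $O(b\ell)$ bits, and the same space suffices to apply $\bar A_j^{-1}$ to a vector of words and round the result. This scratch space is released before any recursive call.

It remains to bound the stack. At any moment, the active calls of $\Lift$ have indices $j_1>j_2>\dots>j_h$. For $t<h$, call $t$ is computing the coordinates in $I_{j_{t+1}+1}$. It holds its sparse input and the coordinates in $I_{j_{t+1}+1}\cup\dots\cup I_{j_t}$, while its active $\Column$ and $\Entry$ hold $O(b)$ words. This is $O((j_t-j_{t+1})b)$ words. The sum over $t$ telescopes to $O(Pb)=O(d)$ words, and the innermost call holds $O(d)$ more. Since $d\le b^2\le4(d/p)^2$, the memory bound follows. \qedhere
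\end{itemize}
\end{proof}

\section{Linear convergence without strong convexity}
\label{sec: convergence}

We now apply Theorem~\ref{thm: rounding} to Macbeath regions of sublevel sets, first on a ball and then without constraints.

\subsection{Optimization over a ball via the method of centers}

\begin{theorem}
\label{thm: main}
Let $1\le p\le\sqrt d$ be an integer and let $0<\eps\le1/d$. In the model of Definition~\ref{defn: model}, there is a deterministic algorithm with the following property. For every $f\in\mathcal F^0(\R^d)$ with
\begin{equation}
\label{eqn: normalization}
f\ge-1\ \text{ on }B,\qquad f\le1\ \text{ on }\eps B,
\end{equation}
it returns $y\in B$ with $f(y)-\min_Bf\le\eps$, using
\[
d^{O(p)}\log\frac1\eps\ \text{ queries}\qquad\text{and}\qquad O\Big(\frac{d^2}{p^2}\log\frac1\eps\Big)\ \text{ bits.}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Decreasing $\eps$ by a factor less than two, we may assume that $\eps=2^{-\ell}$ with $\ell$ an integer. Let $x^\star$ minimize $f$ on $B$, let $f^\star=f(x^\star)\in[-1,1]$, and write $K_\tau=\{y\in B:f(y)\le\tau\}$. By convexity and \eqref{eqn: normalization},
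\begin{equation}
\label{eqn: ball}
(1-s)x^\star+s\eps B\subset K_{f^\star+2s}\qquad(0\le s\le1).
\end{equation}
Define $a(y)=f'(y)$ for $y\in B$ and $a(y)=y$ otherwise. For every $\tau$,
\begin{equation}
\label{eqn: cut}
y\notin K_\tau,\ y'\in K_\tau\quad\Longrightarrow\quad\langle a(y),y'-y\rangle<0.
\end{equation}

We first treat the case $\ell\ge C_0p\log d$, where $C_0\ge10$ is an absolute constant. With $\Gamma$ from Theorem~\ref{thm: rounding}, set
\[
\Lambda=\begin{cases}16,&\ell<d^4,\\ 2^{4+\lfloor\ell/d^3\rfloor},&\ell\ge d^4,\end{cases}
\qquad\quad D=12d\Lambda\Gamma,
\]
and let $H$ be the least power of two with $H\ge4dD\Gamma$. Since $\log H\le\ell/8+O(p\log d)$, we can fix $C_0$ so that $H\le1/\eps$. In both cases $\ell/\log\Lambda\le d^4$.

A \emph{search} means procedure (a) of Lemma~\ref{lem: search} if $\ell<d^4$, and procedure (b) otherwise. In the first case $H=d^{O(p)}$, and in the second $\log H=O(\ell/d^3)$. In either case, a search makes at most $d^{O(p)}\ell$ proposals, all vectors of words, and uses $O(d\ell)$ bits.

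The algorithm runs in phases. Each phase starts from a vector of words $x$ and words $\tau,\Delta$ such that
\begin{equation}
\label{eqn: invariant}
x+\eps^5B\subset K_\tau,\qquad\eps^2\le\tau-f^\star\le\Delta.
\end{equation}
Initially $x=0$, $\tau=2$ and $\Delta=4$. Within a phase we write $K=K_\tau$.

\begin{itemize}
\item[(1)] \textbf{Local coordinates.} Suppose that $M=M_K(x)$ contains $\eps^{10}B$. To test whether $u\in M$, test $x+u$ and then $x-u$ for membership in $K$. If one of them, $y$, lies outside $K$, then \eqref{eqn: cut} gives $|\langle a(y),v\rangle|<|\langle a(y),u\rangle|$ for all $v\in M$. Thus $n(u)=a(y)/\langle a(y),u\rangle$ defines a normal oracle, at the cost of at most two queries per call. Since $|\langle a(y),u\rangle|\ge\eps^{10}\|a(y)\|$, reading $O(\ell)$ digits of each coordinate of $a(y)/\|a(y)\|$ gives $n(u)$ to accuracy $\delta$.

Let $U$ be the matrix from Theorem~\ref{thm: rounding}. We use the coordinates $y=x+Uw$ and put $\widehat K=U^{-1}(K-x)$, so that $\Gamma^{-1}B\subset\widehat K$. In these coordinates the cut \eqref{eqn: cut} has direction $U^\top a(y)$. The singular values of $U$ lie in $[\eps^{10}/\Gamma,\Gamma]$. Storing $a(y)/\|a(y)\|$ as $d$ words therefore determines this direction to the accuracy required in Lemma~\ref{lem: search}. Products with $U$ and $U^\top$ are formed entry by entry, so each proposal costs $d^{O(p)}$ queries and $O(d)$ additional words. The pair $(x,\tau)$ stays fixed as long as $U$ is in use.

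\item[(2)] \textbf{Centering.} For each coordinate $c$ and sign $\sigma$, search for a point of
\[
\mathcal C_{c,\sigma}=\{w\in\widehat K:\sigma w_c\ge D\}.
\]
A proposal outside this set is answered in the direction $-\sigma e_c$ if $\sigma w_c<D$, and in the direction $U^\top a(x+Uw)$ otherwise.

Suppose that one of the searches finds a point $w$. Then $y=x+Uw\in K$ and $\|y-x\|_M\ge D/\Gamma=12d\Lambda$. Replace $x$ by $x+(y-x)/(6d)$, rounded to multiples of $\eps^{11}$, erase the records, and return to part (1). The rounding error lies in $M/(6d)$, so Lemma~\ref{lem: growth} applies. After $n$ such moves in the phase,
\[
M_K(x)\supset2^{-n/d}\eps^5B,\qquad\vol B\ge\vol M_K(x)\ge\Lambda^n\eps^{5d}\vol B.
\]
The second relation gives $n\le5d\ell/\log\Lambda\le5d^5$. In particular $n\le5d\ell$, so the first gives $M_K(x)\supset\eps^{10}B$, and part (1) remains applicable.

Eventually all $2d$ searches fail. We claim that then $\|w\|_\infty<4D$ on $\widehat K$. Otherwise $\widehat K$ contains a point $w$ with $\|w\|_\infty=4D$, say $\sigma w_c=4D$. By convexity, $\mathcal C_{c,\sigma}$ contains the ball $w/2+(2\Gamma)^{-1}B$, and its search succeeds by Lemma~\ref{lem: search}. This proves the claim, and hence
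\begin{equation}
\label{eqn: centered}
\widehat K\subset HB,\qquad K-x\subset HM.
\end{equation}
By \eqref{eqn: ball} and \eqref{eqn: invariant}, $K$ contains a ball of radius $\eps^3/2$. Since $M$ is symmetric and convex,
\begin{equation}
\label{eqn: inradius}
M\supset\frac{\eps^3}{2H}B.
\end{equation}

\item[(3)] \textbf{Lowering the level.} Put $\gamma=\Delta/\Lambda$. Run one more search, answering every proposal $w$ in the direction $U^\top a(x+Uw)$. If this vector vanishes, then $x+Uw$ is a minimizer and we return it. Otherwise, by \eqref{eqn: cut}, the answers satisfy the hypothesis of Lemma~\ref{lem: search} for
\[
\mathcal C=U^{-1}(K_{f^\star+\gamma}-x).
\]
By convexity and \eqref{eqn: invariant}, this set contains the ball
\[
(1-\Lambda^{-1})\,U^{-1}(x^\star-x)+(\Lambda\Gamma)^{-1}B,
\]
whose center has norm at most $H$ by \eqref{eqn: centered}. Some proposal therefore lies in $\mathcal C$.

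Among the proposed points $y=x+Uw\in B$ with $f(y)\le2$, keep one for which $\phi=\gamma\lceil f(y)/\gamma\rceil$ is smallest. Since $f^\star+\gamma\le2$, such a point exists, and
\[
f^\star\le f(y)\le\phi\le f^\star+2\gamma.
\]
If $4\gamma\le\eps$, return $y$. Otherwise set $\tau^+=\phi+\gamma$ and $\Delta^+=4\gamma$, and let $x^+$ be the point $z=y+(x-y)/\Lambda$ rounded to multiples of $\eps^{11}$.

We check \eqref{eqn: invariant} for the new values. First, $\eps^2\le\gamma\le\tau^+-f^\star\le\Delta^+$. Second, for $u\in M$ the point $z+u/\Lambda$ is a convex combination of $y$ and $x+u$. It lies in $B$, and
\[
f(z+u/\Lambda)\le f(y)+\frac{\tau-f(y)}\Lambda\le\tau^+.
\]
By \eqref{eqn: inradius} and $4\Lambda\le H\le1/\eps$, the set $K_{\tau^+}$ contains $z+2\eps^5B$, and hence $x^++\eps^5B$.

\item[(4)] \textbf{Total cost.} Each phase divides $\Delta$ by $\Lambda/4\ge\sqrt\Lambda$, so there are $O(d^4)$ phases. Each phase builds $O(d^5)$ metrics. Each metric costs $d^{O(p)}\ell$ queries to build and is used for at most $2d+1$ searches, which cost $d^{O(p)}\ell$ queries each. The total is $d^{O(p)}\ell$. At any time the algorithm holds the records and workspace of one metric, the state of one search, and $O(d)$ further words. This is $O((d/p)^2\ell)$ bits.
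\end{itemize}

It remains to treat $\ell<C_0p\log d$. By \eqref{eqn: ball}, the set $K_{f^\star+\eps/2}$ contains a ball of radius $\eps^2/4$. Run procedure (a) of Lemma~\ref{lem: search} in the original coordinates with $H=4/\eps^2$, answering in the direction $a(y)$. Select the output as in part (3), with $\gamma=\eps/2$. This takes $O(\eps^{-8})\le d^{O(p)}$ queries and $O(d\ell)$ bits.
\end{proof}

\begin{corollary}
\label{coro: linear}
Under the assumptions of Theorem~\ref{thm: main}, the choice $p=\lfloor\sqrt d\rfloor$ finds an $\eps$-minimizer with $d^{O(\sqrt d)}\log(1/\eps)$ queries and $O(d\log(1/\eps))$ bits.
\end{corollary}

\begin{remark}
This memory bound is optimal up to an absolute constant. On the functions $\|x-z\|-1$ with $z\in B$, the possible outputs must form an $\eps$-net of $B$, which has at least $\eps^{-d}$ points \citep{woodworth2019}. The dependence of the query count on $\eps$ is also optimal, since $\Omega(\log(1/\eps))$ queries are necessary on this class even with unlimited memory \citep{nemirovsky1983}.
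\end{remark}

\subsection{Unconstrained, smooth and composite optimization}

Doubling the number of digits removes the normalization and the need to know the accuracy in advance. Below, $x_k$ denotes the current output after $k$ queries.

\begin{theorem}
\label{thm: anytime}
There are an integer $Q=d^{O(\sqrt d)}$ and a deterministic algorithm in the model of Definition~\ref{defn: model}, whose only input is $d$, with the following property. Let $f\in\mathcal F^0(\R^d)$ have a minimizer $x^\star$, and put $\Theta=\max\{d,\|x^\star\|,|f(x^\star)|,\max_Bf\}$. Then, for every $k\ge Q\log\Theta$,
\begin{equation}
\label{eqn: linear-rate}
f(x_k)-f(x^\star)\le\eps_k:=2^{-k/Q},
\end{equation}
and the memory used up to query $k$ is $O(d\log(1/\eps_k))$ bits.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: anytime}]
Let $n_0=\lceil\log d\rceil$. For $n=n_0,2n_0,4n_0,\dots$, round $n$ applies Corollary~\ref{coro: linear} to $f_n(u)=2^{-n}f(2^nu)$ with $\eps=4^{-n}$, and outputs $2^n$ times the result.

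Condition \eqref{eqn: normalization} may fail in early rounds. We therefore abandon a round, with output $0$, if it meets an undefined operation or exceeds one of the bounds on loop lengths, queries or memory proved above. By adding idle queries, we let round $n$ use exactly $Q_0n$ queries, where $Q_0=d^{O(\sqrt d)}$ is an integer with $Q_0\ge d$. Set $Q=4Q_0$.

If $2^n\ge\Theta$, then $f_n$ satisfies \eqref{eqn: normalization} and has a global minimizer in $B$. The output of round $n$ then has error at most $2^n4^{-n}=2^{-n}$.

For $k\ge Q\log\Theta$, at least one round is complete. If round $n$ is the last completed one, then $Q_0n\le k<4Q_0n$. Hence $n>k/Q\ge\log\Theta$, which proves \eqref{eqn: linear-rate}. The current round has index $2n\le8k/Q$, which gives the memory bound.
\end{proof}

For smooth functions, this yields all the rates considered by \citet{fushi2025}, without strong convexity and without knowledge of $x^\star$.

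\begin{corollary}
\label{coro: smooth}
Let $f\in\mathcal F^1_L(\R^d)$ have a minimizer with $\|x_0-x^\star\|\le R$. Apply the algorithm of Theorem~\ref{thm: anytime} to $\tilde f(u)=(f(x_0+Ru)-f(x_0))/(2LR^2)$, and map its outputs back by $u\mapsto x_0+Ru$. Then, for all $k\ge Q^2$ and all $\alpha>0$,
\[
f(x_k)-f(x^\star)\le2LR^2\,2^{-k/Q}\le2LR^2\,2^{-\sqrt k}\le\frac{C_\alpha LR^2}{k^{2\alpha}},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

\begin{proof}
On $x_0+RB$ we have $0\le f-f(x^\star)\le2LR^2$. Thus $|\tilde f|\le1$ on $B$, and $\Theta=d$ for $\tilde f$. If $k\ge Q^2$, then $k\ge Q\log d$ and $k/Q\ge\sqrt k$.
\end{proof}

\begin{remark}
Theorems~\ref{thm: main} and~\ref{thm: anytime} apply directly to $\Phi=f+g$ with $f\in\mathcal F^1_L(\R^d)$ and $g\in\mathcal F^0(\R^d)$, provided subgradients of $g$ are available. Suppose instead that $g$ is $L_g$-Lipschitz and is given by its values and proximal maps, and that $|\Phi|\le1/2$ on $B$. The Moreau envelope $g_s$ with $s=\eps/L_g^2$ is convex and satisfies $g-\eps/2\le g_s\le g$. Its value and gradient cost one proximal step and one value of $g$. Applying Theorem~\ref{thm: main} to $f+g_s$ with accuracy $\eps/2$ gives an $\eps$-minimizer of $\Phi$ on $B$, with the same bounds.
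\end{remark}

\section{Conclusion and future work}
\label{sec: conclusion}

With an exact and repeatable first-order oracle, linear convergence in finite dimension requires neither strong convexity nor a stored matrix. A constant multiple of the memory needed to write down the answer suffices for $d^{O(\sqrt d)}\log(1/\eps)$ queries. Restricting memory to this level therefore costs at most a factor that depends on the dimension alone, and this factor is subexponential.

Three questions remain open. First, we have no matching lower bound for the factor $d^{O(\sqrt d)}$. The square root comes from balancing the number of blocks against the number of scales, and other representations of the metric may do better. Second, function values are essential to our argument, because they provide a fixed convex body with a known interior point. We do not know whether the feasibility problem admits a linear rate with linear memory. Third, the algorithm uses coordinates and mixed precision. It would be valuable to know whether a momentum method, with coefficients computed from function values and inner products, can converge linearly on all smooth convex functions in a fixed dimension.

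\begin{thebibliography}{99}

\bibitem[Arjevani and Shamir(2016)]{arjevani2016}
Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In \emph{ICML}, 2016. arXiv:1605.03529.

\bibitem[Attouch and Peypouquet(2016)]{attouch2016}
H.~Attouch and J.~Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem[Bao et~al.(2023)]{bao2023}
C.~Bao, L.~Chen, and J.~Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080, 2023.

\bibitem[Blanchard(2024)]{blanchard2024}
M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{FOCS}, 2024.

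\bibitem[Blanchard et~al.(2023a)]{blanchard2023recursive}
M.~Blanchard, J.~Zhang, and P.~Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. In \emph{NeurIPS}, 2023.

\bibitem[Blanchard et~al.(2023b)]{blanchard2023quadratic}
M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.

\bibitem[Chen and Peng(2023)]{chen2023}
X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{FOCS}, 2023.

\bibitem[Fu and Shi(2025)]{fushi2025}
M.~Fu and B.~Shi. A family of controllable momentum coefficients for forward-backward accelerated algorithms. arXiv:2501.10051, 2025.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

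\bibitem[Huard(1967)]{huard1967}
P.~Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In J.~Abadie, editor, \emph{Nonlinear Programming}. North-Holland, 1967.

\bibitem[Lenstra(1983)]{lenstra1983}
H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8, 1983.

\bibitem[Li et~al.(2024)]{li2024}
B.~Li, B.~Shi, and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.}, 34, 2024.

\bibitem[Macbeath(1952)]{macbeath1952}
A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 56, 1952.

\bibitem[Marsden et~al.(2022)]{marsden2022}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
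A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.

\bibitem[Schork and Gondzio(2020)]{schork2020}
L.~Schork and J.~Gondzio. Rank revealing Gaussian elimination by the maximum volume concept. \emph{Linear Algebra Appl.}, 592, 2020.

\bibitem[Vaidya(1996)]{vaidya1996}
P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73, 1996.

\bibitem[Wilkinson(1963)]{wilkinson1963}
J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.

\bibitem[Woodworth and Srebro(2019)]{woodworth2019}
B.~Woodworth and N.~Srebro. Open problem: the oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.

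\bibitem[Yang et~al.(2026)]{yang2026}
Y.~Yang, X.~Dai, W.~Deng, Y.~Shi, F.~Xu, and T.~Wu. No universal remainder rate for Chambolle-Dossal acceleration. arXiv:2609.31557, 2026.

\end{thebibliography}
\end{document}
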